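\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\textbf{Optimal Tracking Performance over Two Memoryless Gaussian Channels: An Exponential Law near the Minimal Input Powers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an unstable discrete-time linear plant controlled through an up-link and a down-link, both memoryless vector Gaussian channels with average power constraints. The plant is controllable and observable, and a Gaussian disturbance excites all its modes. The sensor, controller and actuator may use arbitrary causal nonlinear maps, but no separate link returns the up-link output to the sensor. Suppose that both capacities exceed the entropy of the plant by $\delta$. We prove that, as $\delta\to0$, the logarithm of the optimal mean-square tracking error lies between $1-o(1)$ and $896+o(1)$ times $(\log\rho)\,\delta^{-1}\log(1/\delta)$, where $\rho$ is the spectral radius of the plant. Hence a large error level $J$ requires total power exceeding the stabilization minimum by an amount of order $\log\log J/\log J$. For a scalar plant with one channel, the error is only of order $1/\delta$ and the excess power of order $1/J$. The lower bound uses Gaussian hypercontractivity to show that a controller between two nearly saturated channels must delay fresh information. The upper bound uses variable-length codes whose acknowledgements travel around the loop.
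\end{abstract}

\section{Introduction}

A networked control system needs a certain amount of communication to be stable, and more to perform well. The first amount is the entropy $H=\sum_{|\lambda|>1}\log|\lambda|$ of the unstable poles \cite{NairEvans}. For one additive white Gaussian noise channel this gives a threshold on the signal-to-noise ratio \cite{BMF}. For a scalar plant the second question is also settled. If the capacity is $H+\delta$, the optimal variance is of order $1/\delta$, and a linear strategy attains it \cite{TSM,FMS}. Rate-cost bounds extend the analysis to vector and nonlinear plants \cite{KostinaHassibi,Atay}.

A remote controller uses two channels, an up-link from the sensor and a down-link to the actuator. Chen, Hu, Guan, Chi and He \cite{Chen} asked for the best tracking performance of such a loop and for the smallest channel input powers that it needs. They worked with linear time-invariant controllers and no coding. To know which limitations are due to the channels themselves, one has to allow every causal strategy.

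In that generality much less is known. Y\"uksel and Ba\c{s}ar \cite{YukselBasar} studied stability with noisy channels on both sides of the controller. Stabilization over Gaussian relay networks is treated in \cite{Kumar,Zaidi}. For a cascade, Zaidi, Oechtering, Y\"uksel and Skoglund \cite{Zaidi} give a cut-set necessary condition and a more demanding sufficient condition based on linear relaying. Linear relaying is in general suboptimal \cite{LipsaMartins}. If each hop has its own noiseless output feedback, the linear scheme of Domanovitz, Khina, Philosof and Kochman \cite{DKPK} works at all rates below capacity. For a scalar plant it gives an error $O(\delta^{-2})$; see Section~\ref{se4}. Cut-set and rate-cost bounds remain valid with such feedback, so they cannot prove faster growth than this.

The loop of \cite{Chen} has no such feedback links. The sensor can learn about the up-link noise only through the down-link, whose capacity is almost entirely needed for the plant. We show that this makes the optimal error exponentially large. The results concern discrete-time plants with a persistent Gaussian disturbance and channels that are memoryless from sample to sample. First, when both capacities equal $H+\delta$, every causal strategy has tracking error at least
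\[
\rho^{\,(1-o(1))\,\delta^{-1}\log(1/\delta)} .
\]
This holds even if the down-link output is revealed to all nodes. Second, a deterministic strategy whose sensor sees only the plant output attains this exponent up to an absolute constant factor. Multivariable plants, repeated poles and non-minimum phase zeros are allowed and do not affect that factor. Finally, we determine the order of the minimal excess power for a given large tracking error. To our knowledge, no superpolynomial lower bound was previously known for this problem.

Several ideas are borrowed. A channel used near capacity has an almost capacity-achieving output law \cite{ShamaiVerdu}. Bogdanov and Mossel \cite{BogdanovMossel} used hypercontractivity to show that a high-entropy function of independent variables is sensitive to noise, and Liu and \"Ozg\"ur \cite{LiuOzgur} used reverse hypercontractivity to bound relay capacities. Bounding delay by perturbing the channel law is a classical method; see \cite{Sahai}. Our construction uses stop-feedback codes \cite{PPV}, signalling through the plant \cite{SahaiMitter}, and rare high-power corrections \cite{Kramer}. The main new step is Lemma~\ref{window}, which bounds from below the information about the up-link noise that the down-link must carry in a time window.

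Section~\ref{se2} formulates the problem. Section~\ref{se3} states and proves the results. Section~\ref{se4} gives examples, and Section~\ref{se5} concludes.

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $Y^t=(Y_0,\dots,Y_t)$. The symbols $h$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ denote differential entropy, mutual information and relative entropy. The standard Gaussian density in any dimension is $\phi$. For a nonnegative sequence, $\av{a_t}=\limsup_{T}T^{-1}\sum_{t<T}a_t$. The letter $c$ denotes positive constants that may change from line to line. They depend on the plant, the reference and the channels, but not on the strategy or on $\delta\in(0,1]$.

\section{Problem Formulation}\label{se2}

The plant, with state $x_t\in\mathbb R^d$, and the two channels are
\begin{align}
x_{t+1}&=Ax_t+Bu_t+w_t, & y_t&=Cx_t+v_t,\\
Y_t&=F_1X_t+n_{1,t}\quad\text{(up-link)}, & Z_t&=F_2V_t+n_{2,t}\quad\text{(down-link)}.
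\end{align}
All signals may be vectors. Let $\rho$ be the spectral radius of $A$. Let $H$ be the sum of $\log|\lambda|$ over the eigenvalues with $|\lambda|>1$, counted with multiplicity. The reference is $r_t$, and the tracking error is $e_t=r_t-y_t$.

\begin{assumption}\label{as}
The pair $(A,B)$ is controllable, $(C,A)$ is observable, $\rho>1$, and $F_1,F_2\ne0$. The initial state $x_0$ and the four i.i.d.\ sequences $w,v,n_1,n_2$ are zero-mean Gaussian and mutually independent. The channel noises have nonsingular covariances, and $(A,\Sigma_w^{1/2})$ is controllable, where $\Sigma_w$ is the covariance of $w_t$. The reference is independent of all these variables, and $\sup_t\E|r_t|^2<\infty$.
\end{assumption}

This includes a disturbance at the plant input, $\Sigma_w=BB^T$, and the random constant reference of \cite{Chen}.

A \emph{strategy} consists of measurable maps
\[
X_t=f_t(y^t),\qquad V_t=g_t(Y^t,r^t),\qquad u_t=k_t(Z^t)
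\]
for the sensor, the two-parameter controller and the actuator. The power constraints and the performance index are
\begin{equation}\label{power}
\av{\E|X_t|^2}\le\Gamma_1,\qquad \av{\E|V_t|^2}\le\Gamma_2,\qquad J=\av{\E|e_t|^2}.
\end{equation}
The optimal performance $J^*(\Gamma_1,\Gamma_2)$ is the infimum of $J$ over strategies that satisfy the power constraints and have $\sup_t\E(|x_t|^2+|u_t|^2)<\infty$.

The lower bound holds for a larger class. In an \emph{extended strategy}, all nodes know a random element $\omega$ that contains the whole reference and is independent of $x_0$ and the noises. At time $t$ the sensor also knows $x_0,w^{t-1},v^t$, and both the sensor and the controller know $Z^{t-1}$. The sensor is not given $Y^{t-1}$.

\begin{remark}
The dimension of a channel is its number of uses per sample, and so represents its bandwidth. The matrix $F_i$ and the noise covariance allow filtering and colored noise within a sample. Unlike the continuous-time filters of \cite{Chen}, they have no memory across samples.
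\end{remark}

Next we record three standard facts. After whitening and orthogonal changes of coordinates, each channel has standard Gaussian noise and a rectangular diagonal matrix $F$ with gains $g_l$. Water-filling with total power $\Gamma$ assigns $p_l=(\nu-g_l^{-2})^+$ to the $l$th input. The capacity is $\Cp(\Gamma)=\frac12\sum_l\log(1+g_l^2p_l)$, and $\Cp'(\Gamma)=1/(2\nu)$. Let $Q$ be the output density for independent inputs $\mathcal N(0,p_l)$. The formula for the relative entropy of Gaussian laws gives, for every $x$,
\begin{equation}\label{dual}
D\big(\mathcal N(Fx,I)\,\|\,Q\big)\le\Cp(\Gamma)+\frac{|x|^2-\Gamma}{2\nu}.
\end{equation}

Put $\iota(x;y)=\log[\phi(y-Fx)/Q(y)]$. Under the water-filling input, a subchannel with signal-to-noise ratio $s$ contributes $\frac12\sqrt{s/(1+s)}\,(G_1^2-G_2^2)$ to $\iota-\Cp(\Gamma)$, with $G_1,G_2$ independent standard normal variables. For $|\theta|\le1$ its moment generating function is $(1-\theta^2s/(1+s))^{-1/2}\le(1+s)^{\theta^2/2}$. Hence
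\begin{equation}\label{mgf}
\E e^{\theta(\iota-\Cp(\Gamma))}\le e^{\theta^2\Cp(\Gamma)},\qquad|\theta|\le1.
\end{equation}

For a centered Gaussian law $Q$ in any dimension, the Ornstein--Uhlenbeck kernel $T_s(y,\cdot)$ is the law of $e^{-s}y+\sqrt{1-e^{-2s}}\,G$ with $G\sim Q$. These kernels form a semigroup that is reversible for $Q$. Nelson's hypercontractivity theorem \cite{Nelson} gives, for $f\ge0$,
\begin{equation}\label{hyper}
\iint f(y)f(y')\,T_s(y,dy')\,Q(dy)=\|T_{s/2}f\|_{L^2(Q)}^2\le\|f\|_{L^{1+e^{-s}}(Q)}^2 .
\end{equation}

Finally, define $\Gamma_i(\delta)$ by $\Cp_i(\Gamma_i(\delta))=H+\delta$. Put $\Gamma_i^*=\Gamma_i(0)$ and $J^*(\delta)=J^*(\Gamma_1(\delta),\Gamma_2(\delta))$.

\section{Tracking performance limitations}\label{se3}

The main result determines the order of $\log J^*(\delta)$.

\begin{theorem}\label{th1}
Under Assumption~\ref{as}, $J^*(\delta)$ is finite for every $\delta>0$, and
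\begin{equation}\label{main}
\log\rho\ \le\ \liminf_{\delta\downarrow0}\frac{\delta\log J^*(\delta)}{\log(1/\delta)}\ \le\ \limsup_{\delta\downarrow0}\frac{\delta\log J^*(\delta)}{\log(1/\delta)}\ \le\ 896\log\rho .
\end{equation}
The lower bound also holds for the infimum over extended strategies, with no stability requirement.
\end{theorem}

The lower bound needs two lemmas. Fix an extended strategy that satisfies the power constraints and has $J<\infty$. All information quantities are conditional on $\omega$. Write $W=(x_0,w,v)$ and $O_t=(Y_t,Z_t)$. Let $\xi_0=x_0$, $\xi_{t+1}=A\xi_t+w_t$ be the uncontrolled state, and define
\[
\beta_t=\E D\big(P_{Y_t|O^{t-1}}\,\|\,Q_1\big),\qquad
\gamma_t=h(Z_t\mid W,Z^{t-1})-h(n_{2,t}).
\]
Both are nonnegative. The first measures how far the up-link output is from white Gaussian noise. The second is the part of the down-link rate that is spent on the up-link noise.

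\begin{lemma}\label{budget}
For $t\ge d$ there are functions $\hat\xi_t$ of $(\omega,Z^t)$ such that $D_t=\E|\xi_t-\hat\xi_t|^2$ satisfies $\av{D_t}\le c(1+J)$. Moreover,
\[
\av{\beta_t}\le\Cp_1(\Gamma_1)-H,\qquad\av{\gamma_t}\le\Cp_2(\Gamma_2)-H .
\]
\end{lemma}

\begin{proof}
We have $C\xi_s+v_s=y_s-\sum_{k<s}CA^{s-1-k}Bu_k$. By observability, $\xi_t$ is a fixed linear combination of these vectors for $t-d<s\le t$, plus a Gaussian vector of fixed covariance. Define $\hat\xi_t$ by replacing $y_s$ with $r_s$ in that combination. Then $D_t\le c+c\sum_{t-d<s\le t}\E|e_s|^2$, which proves the first claim. In particular $D_T=O(T)$.

Let $\xi_T^u$ be the component of $\xi_T$ for the eigenvalues outside the unit circle. Since $\xi_d$ has nonsingular covariance, $h(\xi^u_T)\ge TH-c$. The Gaussian maximum-entropy bound gives $h(\xi_T^u|Z^T)\le O(\log T)$. Therefore
\begin{equation}\label{rate}
I(W;O^T)\ge I(W;Z^T)\ge TH-O(\log T).
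\end{equation}
Given $(O^{t-1},Y_t)$, the output $Z_t$ is independent of $W$. Thus $I(W;O^T)=\sum_{t\le T}I(W;Y_t|O^{t-1})$. Also,
\begin{align*}
I(W;Y_t|O^{t-1})+\beta_t&=\E D\big(\mathcal N(F_1X_t,I)\|Q_1\big),\\
I(W;Z_t|Z^{t-1})+\gamma_t&=h(Z_t|Z^{t-1})-h(n_{2,t})\le\E D\big(\mathcal N(F_2V_t,I)\|Q_2\big).
\end{align*}
Sum over $t$ and apply \eqref{power}, \eqref{dual} and \eqref{rate}.
\end{proof}

The idea of the next lemma is as follows. If fresh information crosses the loop within a window, the down-link output is compatible with only a very small set of up-link outputs. By hypercontractivity, a slight random perturbation leaves this set and does not return. So the set is unlikely for a perturbed copy of the channel noise, and the down-link must have revealed information about the true noise.

\begin{lemma}\label{window}
Let $\Gamma_i=\Gamma_i(\delta)$. Fix integers $a\ge0$, $L\ge d$, $K\ge3$ and positive numbers $b,\lambda,\Delta$ with $e^\Delta\ge K^3$ and $\eta:=10\Delta/\lambda\le1$. Let $\beta,\gamma,\Pi$ be the sums of $\beta_t$, $\gamma_t$ and $1+\E|X_t|^2$ over $a<t\le a+L$. Then
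\begin{equation}\label{win}
\Big(1-\frac{\beta+\gamma+2}{\Delta}-e^{-\Delta}-\frac{D_{a+L}}{b^2}-c\,b\,e^{\lambda+\Delta}\rho^{-L}\Big)\log\frac K2\ \le\ \gamma+cK^2\eta^2\Pi+\log2 .
\end{equation}
\end{lemma}

\begin{proof}
All densities and sets below are conditional on the past $\mathcal P=(\omega,O^a)$. Probabilities and expectations include the average over $\mathcal P$. Let $\bY,\bZ$ be the channel outputs in the window, and let $Q=Q_1^{\otimes L}$.

\emph{Step 1: likelihood ratios.} By causality,
\[
p(\by,\bz\mid W)=\phi\big(\by-\mu(W,\bz)\big)\,q(\bz\|\by),\qquad q(\bz\|\by)=\prod_t\phi(z_t-F_2V_t).
\]
Here $\mu$ is the vector of the $F_1X_t$, and $V_t$ is evaluated along $(\by,\bz)$. For each $\by$, $q(\cdot\|\by)$ is a probability density that does not involve $W$. The vector $\mu$ does not depend on $\by$, because the sensor does not see the up-link output.

Put $G=(W,\bZ)$ and $q(\bz)=\int Q(\by)q(\bz\|\by)\,d\by$, and define
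\[
\Lambda(\by,\bz)=\log\frac{q(\bz\|\by)}{q(\bz)},\qquad
\Psi=\log\frac{p(\bZ|W)}{q(\bZ)},\qquad
U_1(\by,\bz)=\log\frac{p(\by,\bz)}{Q(\by)q(\bz\|\by)}.
\]
Write $U_1=U_1(\bY,\bZ)$ and
\[
U_2=\Lambda(\bY,\bZ)-\Psi=\log\frac{q(\bZ\|\bY)}{p(\bZ|W)}=\log\frac{p(\bY|G)}{\phi(\bY-\mu)}.
\]
The chain rule gives $\E U_1=\beta$. Since conditioning reduces entropy,
\[
\E U_2=h(\bZ|W,\mathcal P)-L\,h(n_{2,0})\le\gamma .
\]
Each $U_i$ is a log-likelihood ratio, so $\E e^{-U_i}=1$. From $|u|\le u+e^{-u}$ we obtain
\begin{equation}\label{absU}
\E|U_1|+\E|U_2|\le\beta+\gamma+2 .
\end{equation}

\emph{Step 2: a comparison law.} Given $G$, run the Ornstein--Uhlenbeck process $(\tilde\bY_s)$ for $Q$ from $\tilde\bY_0\sim\mathcal N(\mu,I)$. Its density $\varphi_s$ at time $s$ is Gaussian, with mean $e^{-s}\mu$ and a diagonal covariance whose entries $\sigma^2$ lie in $[1,1+cs]$. Put $\bar\varphi=K^{-1}\sum_{j=0}^{K-1}\varphi_{j\eta}$. Let $\mathbb Q$ be the law under which $(\mathcal P,G)$ has its true distribution and $\bY$ has conditional density $\bar\varphi$. Let $\PP$ be the true law.

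The variable $\log(\varphi_0/\varphi_s)(\bY)$ is a sum over coordinates of terms
\[
\tfrac12\log\sigma^2-\tfrac12n^2+\frac{(n+(1-e^{-s})m)^2}{2\sigma^2},
\]
where $m$ is a coordinate of $F_1X_t$ and $n$ is the same coordinate of $n_{1,t}$. Under $\PP$, $n$ is standard normal and independent of $m$. The mean of this term is therefore at most $(\sigma^2-1)^2/4+s^2\E m^2/2$. By concavity of the logarithm,
\begin{equation}\label{KL}
D(\PP\|\mathbb Q)=\E U_2+\E\log\frac{\varphi_0}{\bar\varphi}(\bY)\le\gamma+cK^2\eta^2\Pi .
\end{equation}

\emph{Step 3: a set that is likely under $\PP$.} Let $S_G$ be the set of $\by$ such that
\[
|\Lambda(\by,\bZ)-\Psi|\le\Delta,\qquad\Lambda(\by,\bZ)\ge\lambda,\qquad U_1(\by,\bZ)\le\Delta,\qquad\bar\varphi(\by)\le e^\Delta p(\by|G).
\]
Take $\by=\bY$. By \eqref{absU}, the probability that the first or third condition fails is at most $(\beta+\gamma+2)/\Delta$. By Markov's inequality, the fourth fails with probability at most $e^{-\Delta}$. The second follows from the first when $\Psi\ge\lambda+\Delta$.

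Let $\PP'$ keep the law of $(\mathcal P,W)$ but draw $\bZ$ from $q(\bz)$, independently of $W$ given $\mathcal P$. Changing measure gives
\[
\PP(\Psi<\lambda+\Delta)\le\frac{D_{a+L}}{b^2}+e^{\lambda+\Delta}\,\PP'\big(|\xi_{a+L}-\hat\xi_{a+L}|\le b\big).
\]
Under $\PP'$, the Gaussian vector $\xi_{a+L}-A^L\xi_a$ is independent of $(\mathcal P,\xi_a,\bZ)$. By controllability of $(A,\Sigma_w^{1/2})$, its covariance dominates $c^{-1}A^{L-d}(A^{L-d})^T$. Its variance in some direction is thus at least $c^{-1}\rho^{2L}$, and the last probability is at most $cb\rho^{-L}$. Hence $\PP(\bY\in S_G)$ is at least the expression in parentheses in \eqref{win}.

\emph{Step 4: the set is unlikely under $\mathbb Q$.} Let $E_j=\{\tilde\bY_{j\eta}\in S_G\}$. Fix $0\le i<j<K$ and put $s=(j-i)\eta$. On $S_G$ we have $\varphi_{i\eta}\le K\bar\varphi\le Ke^\Delta p(\cdot|G)$. By the Markov property,
\begin{equation}\label{pair}
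\Pr(E_i\cap E_j)\le Ke^\Delta\,\PP(\bY\in S_G,\ \bY'\in S_G),
\end{equation}
where $\bY'$ is drawn from $T_s(\bY,\cdot)$ using fresh randomness.

Put $f_\bz(\by)=e^{\Lambda(\by,\bz)/2}\mathbf 1\{\Lambda(\by,\bz)\ge\lambda\}$. If $\bZ=\bz$ and $\by,\by'\in S_G$, then $\Lambda(\by,\bz)\le\Lambda(\by',\bz)+2\Delta$, and so
\[
p(\by,\bz)\le e^\Delta q(\bz)Q(\by)e^{\Lambda(\by,\bz)}\le e^{2\Delta}q(\bz)Q(\by)f_\bz(\by)f_\bz(\by').
\]
This inequality is a condition on $(\by,\by',\bz)$ that does not involve $W$. Integrating over the triples that satisfy it, and using \eqref{hyper} with $\alpha=1+e^{-s}$, gives
\[
\PP(\bY\in S_G,\ \bY'\in S_G)\le e^{2\Delta}\,\E\int q(\bz)\,\|f_\bz\|_{L^\alpha(Q)}^2\,d\bz .
\]
Since $\int Q(\by)e^{\Lambda(\by,\bz)}d\by=1$, we have $\|f_\bz\|_\alpha^\alpha\le e^{-\lambda(1-\alpha/2)}$. Also $\tanh(s/2)\ge\tanh(\eta/2)\ge0.4\eta$. Therefore
\[
\|f_\bz\|_\alpha^2\le e^{-\lambda(2/\alpha-1)}=e^{-\lambda\tanh(s/2)}\le e^{-4\Delta}.
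\]
Now \eqref{pair} gives $\Pr(E_i\cap E_j)\le Ke^{-\Delta}$. By Bonferroni's inequality,
\[
K\,\mathbb Q(\bY\in S_G)=\sum_j\Pr(E_j)\le1+\sum_{i<j}\Pr(E_i\cap E_j)\le1+K^3e^{-\Delta}\le2 .
\]
Data processing for the event $\{\bY\in S_G\}$ yields $D(\PP\|\mathbb Q)\ge\PP(\bY\in S_G)\log(K/2)-\log2$. Together with \eqref{KL} and Step 3, this proves \eqref{win}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th1}]
Fix $\epsilon\in(0,\frac12)$ and put $\ell=\log(1/\delta)$. For small $\delta$, Lemma~\ref{window} applies with
\[
L=\Big\lfloor\big(\tfrac12-\epsilon\big)\frac\ell\delta\Big\rfloor,\qquad K=\lfloor\delta^{-1/2}\ell^{-3}\rfloor,\qquad\Delta=\ell^2,\qquad\lambda=\frac1\delta,\qquad b=\rho^Le^{-2/\delta}.
\]
Average \eqref{win} over $a$. By Lemma~\ref{budget} and \eqref{power}, the upper averages of $\beta$ and $\gamma$ are at most $L\delta\le(\frac12-\epsilon)\ell$. Those of $\Pi$ and $D_{a+L}$ are at most $cL$ and $c(1+J)$. Furthermore,
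\[
K^2\eta^2L\le\frac{100}{\ell},\qquad be^{\lambda+\Delta}\rho^{-L}=e^{\ell^2-1/\delta}\to0,\qquad\log\frac K2=\big(\tfrac12+o(1)\big)\ell .
\]
Dividing by $\log(K/2)$ gives
\[
1-\frac{c(1+J)}{b^2}\le1-2\epsilon+o(1),
\]
uniformly over strategies. For small $\delta$ it follows that $1+J\ge\epsilon b^2/c$. Finally, $\log b^2=(1-2\epsilon+o(1))(\log\rho)\,\ell/\delta$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th1}]
The strategy has two parts. An analog override bounds the state moments whatever decoding errors occur. A digital protocol makes the override so rare that its power is negligible. It suffices to treat small $\delta$, since $J^*(\delta)$ is nonincreasing. The codebooks are random until the last step.

\emph{Step 1: rounds and cycles.} Group time into \emph{rounds} of $p=4(d+1)$ steps, each with four equal quarters. The control is zero in the first three quarters. By observability, the first quarter gives the sensor a noisy measurement $s_k$ of the state $\bar x_k$ at the start of round $k$. By controllability, the actuator can add any vector $q_k$ to the state in the last quarter, with controls of size at most $c|q_k|$. Thus
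\[
\bar x_{k+1}=\bar A\bar x_k+q_k+\bar w_k,\qquad s_k=\bar x_k+\bar v_k,\qquad\bar A=A^p,
\]
where the Gaussian pairs $(\bar w_k,\bar v_k)$ are i.i.d. Put $\bar H=pH$, $\bar\delta=p\delta$ and $\bar\rho=\rho^p$. Let $N\ge3$ be the least integer with
\begin{equation}\label{defN}
N\bar\delta\ge64\log N .
\end{equation}
Then $N=(64+o(1))\bar\delta^{-1}\log(1/\delta)$, and in particular $1/N=o(\delta)$. Put $M=\bar\rho^{\,7N}$.

A \emph{cycle} consists of a main phase of $N(N+4)$ rounds and a recovery phase of $\lfloor\log_2M\rfloor+1$ rounds. All nodes clear their memories between cycles. We number the rounds of a cycle from $0$. Its initial state is centered Gaussian with covariance bounded uniformly in $N$. This is true for the first cycle, and Step 3 shows it for the others.

\emph{Step 2: channel inputs.} Let $\mathcal M$ be the finite packet alphabet of Step 4. For each channel $i$, each main round $k$ and each $m\in\mathcal M$, draw independently a block $c_{i,k}(m)$ of $p$ inputs from the water-filling law of power $\Gamma_i(\delta/2)$. Let $\nu_i$ be its water level. In round $k$ the transmitter sends the block indexed by its current packet, which it chooses before the round begins. The transmitted blocks are therefore i.i.d.\ Gaussian.

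Two service signals are added on the strongest subchannel, in the second quarter on the up-link and the third quarter on the down-link. The first $d$ steps carry a vector $a_{i,k}$. The last step carries either $0$ or a \emph{pulse} of amplitude $2\sqrt{8\nu_i\log N}$. After dividing by the gain, the receiver sees these signals with additive errors $\zeta_{i,k}\in\mathbb R^d$ and $\zeta'_{i,k}\in\mathbb R$. The errors consist of data and noise, and their entries are $\mathcal N(0,\nu_i)$. The receiver detects a pulse by thresholding at half its amplitude, and subtracts it. Each transmitter sends at most $N$ pulses per cycle.

\emph{Step 3: override and recovery.} Let $\mathsf D(x)=x\mathbf 1\{|x|>\log N\}$. In the main phase use
\begin{equation}\label{override}
a_{1,k}=\mathsf D(s_k/M),\qquad a_{2,k}=\mathsf D(a_{1,k}+\zeta_{1,k}),\qquad q_k=q_k^0-M\bar A\,\mathsf D(a_{2,k}+\zeta_{2,k}).
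\end{equation}
The digital control $q_k^0$, defined in Step 5, always satisfies $|q_k^0|\le M$. Since $|\mathsf D(x)-x|\le\log N$,
\[
|\bar x_{k+1}|\le cM\big(\log N+|\zeta_{1,k}|+|\zeta_{2,k}|\big)+c|\bar v_k|+|\bar w_k| .
\]
Hence, whatever the digital protocol does,
\begin{equation}\label{moments}
\|\bar x_k\|_{L^8}+\|q_k\|_{L^8}\le cM\log N,\qquad\|a_{i,k}\|_{L^8}\le c\log N .
\end{equation}

During recovery no data or pulses are sent. In its round $j=0,\dots,\lfloor\log_2M\rfloor$, use \eqref{override} with $q^0=0$, with $\mathsf D$ replaced by the identity, and with $M$ replaced by $M_j=2^{-j}M$. The next state is then
\[
\bar w_k-\bar A\bar v_k-M_j\bar A(\zeta_{1,k}+\zeta_{2,k}).
\]
So the expected channel energy is $O(\log^2N)$ in the first recovery round and $O(1)$ in each later one, which is $O(N)$ in total. The final state is Gaussian with bounded covariance and depends only on the noises of the last round.

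\emph{Step 4: packets.} Use coordinates with $\bar A=\operatorname{diag}(A_u,A_s)$, where $A_u$ contains exactly the eigenvalues outside the unit circle. On the second block define
\[
|x|_N^2=\sum_{k\ge0}(1+1/N)^{-2k}|A_s^kx|^2 .
\]
Then $|x|\le|x|_N\le cN^d|x|$ and $|A_s^Nx|_N\le e|x|_N$. For large $N$, also $\|A_u^{-N}\|\le1$. Put $\Phi=\bar A^N$ and $\mathcal E=\{(x_u,x_s):|x_u|\le1,\ |x_s|_N\le1\}$.

Let $\mathcal M$ be a maximal subset of $\Phi\mathcal E+\mathcal E$ for which the sets $m+\frac12\mathcal E$ are disjoint. These sets lie in $\operatorname{diag}(\frac52A_u^N,(e+\frac32)I)\,\mathcal E$. Maximality and a comparison of volumes give
\begin{equation}\label{cover}
\Phi\mathcal E+\mathcal E\subset\mathcal M+\mathcal E,\qquad|\mathcal M|\le9^de^{N\bar H}.
\end{equation}

Let $\bar\xi_k$ be the state that would result from $q\equiv0$ in this cycle, and put $\chi_j=\bar\xi_{jN}+\bar v_{jN}$. The sensor computes $\chi_j$ from $s_{jN}$ and its record of the past digital controls. This computation is correct on the event $\mathcal G$ of Step 6. Put $b=\bar\rho^{\,3N/2}$ and $\chi_{-1}=\hat\chi_{-1}=0$. For $0\le j<N$, packet $j$ is a point $m_j\in\mathcal M$ such that
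\begin{equation}\label{quant}
\chi_j-\hat\chi_j\in b\mathcal E,\qquad\text{where }\hat\chi_j=\Phi\hat\chi_{j-1}+bm_j .
\end{equation}
Whenever a packet is undefined or unavailable, a node uses a fixed element of $\mathcal M$ in its place.

\emph{Step 5: the digital protocol.} Packet $j$ is released in round $t_j=jN+1$ on the up-link, and in round $t_j=(j+2)N+1$ on the down-link. On each link its deadline is the end of round $t_j+2N-3$. Its transmission starts in round
\[
\tau_0=t_0,\qquad\tau_j=\max(t_j,\ \tau'_{j-1}+3),
\]
where $\tau'_{j-1}$ is the round at whose end the previous packet was decoded. Until then the transmitter keeps its previous index. From round $\tau_j$ on, the receiver accumulates for each $m$ the information density $\iota$ between $c_{i,k}(m)$ and its output. It decodes $m$ as soon as this sum reaches $\vartheta=\log|\mathcal M|+3\log N$, breaking ties in a fixed way.

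A decoding at the end of round $\tau'$ is acknowledged around the loop. After an up-link decoding, the controller sends a pulse in round $\tau'+1$. In every round $k$, the actuator encodes two bits in a number $h_k\in\{0,1,2,3\}$: whether it detected a pulse in round $k$, and whether it decoded in round $k-1$. It puts $\pi_k=Nh_k\mathbf e$, for a fixed unit vector $\mathbf e$ and with $\pi_{-1}=0$, and applies
\[
q_k^0=\pi_k-\bar A\pi_{k-1}-\sum_{j=0}^{N-1}\mathbf 1\{k=(j+4)N-1\}\,b\,\Phi^4m_j ,
\]
using its decoded values of $m_j$. Always $|q_k^0|\le\bar\rho^{\,13N/2}N^{O(1)}\le M$ for large $N$.

In round $k+1$ the sensor forms $s_{k+1}-\bar As_k$, subtracts the known terms of $q^0_k$, and takes the nearest possible value of $\pi_k$. If this reports a down-link decoding, the sensor sends a pulse in the same round. When these signals are read correctly, either transmitter learns of a decoding in round $\tau'+2$, in time to compute its next starting round.

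\emph{Step 6: the protocol rarely fails.} Call a channel output without its service signals the \emph{clean output}. Let $\iota_{i,k}$ be the information density between the block sent in round $k$ and the clean output. For each $i$ these variables are i.i.d., with mean $\bar\Cp=\bar H+\bar\delta/2$. Let $\mathcal G$ be the event that the following hold for both channels throughout the main phase.
\begin{enumerate}
\item[(a)] $|\bar x_0|,|\bar w_k|,|\bar v_k|,|\zeta_{i,k}|\le\log N$ and $|\zeta'_{i,k}|<\sqrt{8\nu_i\log N}$.
\item[(b)] $\iota_{i,k}\le2\bar\Cp+4\log N$.
\item[(c)] $\sum_{k\in\mathcal I}\iota_{i,k}\ge|\mathcal I|(\bar H+\bar\delta/4)-N\bar H/2$ for every interval $\mathcal I$ of rounds.
\item[(d)] While a packet is being sent, no other index reaches $\vartheta$, when sums are computed from the clean outputs and the transmitter's starting round.
\end{enumerate}
By Gaussian tail bounds and by \eqref{mgf} with $\theta=1$, conditions (a) and (b) fail with probability $O(N^{-2})$. For (c), use \eqref{mgf} with $\theta=-\bar\delta/(4\bar\Cp)$. Each of the $O(N^4)$ intervals fails with probability at most $\exp(-N\bar\delta\bar H/(8\bar\Cp))\le N^{-7}$. For (d), the block of a wrong index is independent of the clean output and of the past. The exponential of its accumulated sum is therefore a nonnegative martingale of mean one. By the maximal inequality, (d) fails with probability at most $|\mathcal M|e^{-\vartheta}=N^{-3}$ for each packet and link. Altogether,
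\begin{equation}\label{fail}
\PP(\mathcal G^c)=O(N^{-2}).
\end{equation}

We claim that on $\mathcal G$ the three outputs of $\mathsf D$ in \eqref{override} vanish, all acknowledgements are read correctly, \eqref{quant} can be satisfied, and every packet is decoded correctly by its deadline. Suppose that this is true before round $k$. Then $\bar x_k=\bar\xi_k+\pi_{k-1}$ if $k<4N$, and
\[
\bar x_k=\bar\xi_k-\bar A^{k-jN}\hat\chi_j+\pi_{k-1}\qquad\text{if }(j+4)N\le k<(j+5)N .
\]
By (a) and \eqref{quant}, $|s_k|\le\bar\rho^{\,13N/2}N^{O(1)}\le M$. So by (a) the three outputs of $\mathsf D$ vanish in round $k$, and pulses are detected correctly. Next, $s_k-\bar As_{k-1}=q^0_{k-1}+O(\log N)$, and the possible values of $\pi_{k-1}$ are at least $N$ apart. The sensor therefore reads $\pi_{k-1}$ correctly.

If $k=jN$, then $|\chi_j-\Phi\chi_{j-1}|\le\bar\rho^{\,N}N^{O(1)}$, so this vector lies in $b\mathcal E$. Hence $\chi_j-\Phi\hat\chi_{j-1}\in b(\Phi\mathcal E+\mathcal E)$, and \eqref{cover} provides $m_j$. The receivers have the clean outputs and agree with the transmitters on the starting rounds. By (d), any decoded packet is correct.

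It remains to check a deadline falling in round $k$. Suppose that packet $j$ misses it on link $i$. Let $j_0\le j$ be the last index with $\tau_{j_0}=t_{j_0}$, and put $n=j-j_0+1$. The interval $\mathcal I=[t_{j_0},k]$ has $(n+1)N-2$ rounds. It consists of $n$ stretches on which the true sum is still below $\vartheta$, separated by the three rounds $\tau',\tau'+1,\tau'+2$ of each decoded packet. By (b) and \eqref{cover},
\[
\sum_{k'\in\mathcal I}\iota_{i,k'}\le n(\vartheta+12\log N+c)\le n(N\bar H+16\log N).
\]
But (c) and \eqref{defN} bound the same sum from below by $n(N\bar H+16\log N)+(N/2-2)\bar H$. This contradiction proves the claim.

\emph{Step 7: power and cost.} Each data block has mean zero and is independent of the service signals added to it, so their expected energies add. The data use average power at most $\Gamma_i(\delta/2)$. By \eqref{defN}, the pulses use at most $32\nu_i\log N/(pN)\le\nu_i\delta/2$. The override vanishes on $\mathcal G$. By \eqref{moments}, \eqref{fail} and H\"older's inequality it uses $O(N^{-3/2}\log^2N)$. Recovery uses $O(1/N)$. The total is at most
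\[
\Gamma_i(\delta/2)+\nu_i\delta/2+o(\delta)<\Gamma_i(\delta),
\]
because $d\Gamma/d\Cp=2\nu$ implies $\Gamma_i(\delta)-\Gamma_i(\delta/2)\ge\nu_i\delta$. By Step 3, $\E(|x_t|^2+|u_t|^2+|e_t|^2)\le cM^2\log^2N$ at all times.

Every cycle after the first starts from the same Gaussian law, whatever the codebooks. Its expected energies and cost are thus integrable functions of its own codebooks. By the law of large numbers, some finite list of codebooks has average powers below $\Gamma_i(\delta)$ and average cost at most $2cM^2\log^2N$. Repeat this list periodically. The resulting strategy is deterministic and has $\sup_t\E(|x_t|^2+|u_t|^2)<\infty$. Therefore
\[
\log J^*(\delta)\le(14+o(1))\,Np\log\rho=(896+o(1))\,(\log\rho)\,\delta^{-1}\log(1/\delta).\qedhere
\]
\end{proof}

\begin{remark}
Let the capacities be $H+\delta_1$ and $H+\delta_2$. By monotonicity, $J^*$ lies between $J^*(\max_i\delta_i)$ and $J^*(\min_i\delta_i)$. Theorem~\ref{th1} thus gives the order of $\log J^*$ whenever the two margins tend to zero at comparable rates. It does not give the order when one is much smaller than the other. The constant $896$ has not been optimized, and the rate of convergence in \eqref{main} depends on the plant and the channels.
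\end{remark}

We now turn to the minimal channel input power. For weights $\varepsilon_1,\varepsilon_2>0$, the excess power needed for tracking error $J$ is
\[
\Gamma_{\rm ex}(J)=\inf\big\{\varepsilon_1(\Gamma_1-\Gamma_1^*)+\varepsilon_2(\Gamma_2-\Gamma_2^*):\ J^*(\Gamma_1,\Gamma_2)\le J\big\}.
\]
Here the power may be divided between the channels in any way.

\begin{theorem}\label{th2}
Let Assumption~\ref{as} hold, and let $\nu_i^*$ be the water level of channel $i$ at power $\Gamma_i^*$. As $J\to\infty$,
\[
2\min_i\varepsilon_i\nu_i^*-o(1)\ \le\ \frac{\Gamma_{\rm ex}(J)\,\log J}{\log\rho\,\log\log J}\ \le\ 1792\,(\varepsilon_1\nu_1^*+\varepsilon_2\nu_2^*)+o(1).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{budget}, every pair with finite $J^*$ has $\Gamma_i\ge\Gamma_i^*$ for both $i$. Also $\Gamma_i(\delta)-\Gamma_i^*=(2\nu_i^*+o(1))\delta$. Take $\delta=\kappa\log\rho\,\log\log J/\log J$ with $\kappa>0$ fixed, so that
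\[
(\log\rho)\,\delta^{-1}\log(1/\delta)=(\kappa^{-1}+o(1))\log J .
\]
If $\kappa<1$, Theorem~\ref{th1} gives $J^*(\delta)>J$ for large $J$. Every feasible pair then has $\Gamma_i>\Gamma_i(\delta)$ for some $i$. If $\kappa>896$, the pair $(\Gamma_1(\delta),\Gamma_2(\delta))$ is feasible for large $J$. Let $\kappa\uparrow1$ and $\kappa\downarrow896$, respectively.
\end{proof}

\section{Illustrative Examples}\label{se4}

In these examples both channels are scalar, with unit gain, unit noise variance and the same power $\Gamma$.

\medskip\noindent{\bf Example 1:} Let $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t$, with $a>1$, $\E w_t^2=1$ and $r=0$. Put $1+\Gamma=a^2e^{2\delta}$. With only one noisy channel the optimal error is $p_1=(1-e^{-2\delta})^{-1}\sim1/(2\delta)$ \cite{TSM,FMS}.

Now take two channels and allow extended strategies, but also give $Y^{t-1}$ to the sensor. As in \cite{DKPK}, the sensor sends a multiple of $\xi_t-\E[\xi_t|Y^{t-1}]$, whose limiting variance is $p_1$. The controller's estimate $\xi'_t=\E[\xi_t|Y^t]$ is a Gauss--Markov process with pole $a$ and limiting innovation variance at most $p_1$. The controller sends a multiple of $\xi_t'-\E[\xi_t'|Z^{t-1}]$, whose limiting variance is $p_2\le p_1^2$. The actuator arranges $x_{t+1}=\xi_{t+1}-a\E[\xi'_t|Z^t]$. This gives
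\[
J=1+e^{-2\delta}(p_1+p_2)\le p_1+p_1^2=O(\delta^{-2}).
\]
Without the link that carries $Y^{t-1}$, Theorem~\ref{th1} gives $J\ge a^{(1-o(1))\delta^{-1}\log(1/\delta)}$. This one link separates polynomial from exponential growth.

\medskip\noindent{\bf Example 2:} Take $a=2$ in Example 1, so that $\Gamma^*_1=\Gamma_2^*=3$. A controller that only amplifies its input creates one Gaussian channel with signal-to-noise ratio $\Gamma^2/(2\Gamma+1)$. It therefore needs $\Gamma>3+\sqrt{12}\approx6.46$. Coding gives a finite error for every $\Gamma>3$. However, the optimal error exceeds every power of $1/(\Gamma-3)$ as $\Gamma\downarrow3$.

\medskip\noindent{\bf Example 3:} Let $P_m(z)=(z-4^{1/m})^{-m}$, with a white disturbance at the plant input. All these plants have $H=\log4$ and the same minimal powers $\Gamma_i^*=15$, but $\log\rho=(\log4)/m$. For each fixed $m>896$, Theorem~\ref{th1} shows that the optimal error of $P_1$ exceeds that of $P_m$ by a factor exponential in $\delta^{-1}\log(1/\delta)$. Thus the entropy fixes the minimal powers, while the spectral radius governs the growth of the error near them.

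\section{Conclusions}\label{se5}

For an unstable linear plant with Gaussian disturbances and two memoryless Gaussian channels of capacity $H+\delta$, the logarithm of the optimal tracking error is asymptotically $(\log\rho)\,\delta^{-1}\log(1/\delta)$ up to an absolute constant factor. The result covers all causal strategies. The cause is that each channel must carry the other's feedback within its small spare capacity. Consequently the minimal stabilizing powers are approached only at the rate $\log\log J/\log J$ as the permitted error $J$ grows.

Three questions remain open here: the exact constant in \eqref{main}, the growth rate for very unequal margins, and channels with memory across samples, for which feedback can change the capacity itself.

\end{document}
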